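# Explicit Transfers for Welfare Maximization Under Individual Rationality: A Short Proof of the Optimal Target Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator who only moves money among self-interested agents cannot make every state an efficient equilibrium that all of them accept. Yan, Ye, Ishii, and Hayakawa identified the best such state for smooth concave games with Lipschitz gradients, strictly concave welfare, and strictly concave total payoff. This paper gives a short proof of their optimal target theorem under the same assumptions, including its linear-quadratic implementation for three or more agents. The transfers are explicit: the target becomes the unique best state of one agent, and each payment goes to an agent who cannot influence it. We also examine their companion convergence theorem, which is false as stated because its adaptive gain can blow up in finite time. For three or more agents, under their matrix conditions and with a sign corrected in the updating rules, we prove convergence to the optimal target from all initial states for any bounded continuous gain, including zero. With the original gain, the state converges along every solution that exists for all time.

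**Index Terms:** Nash equilibrium, incentive mechanism, Pareto efficiency, individual rationality, budget balance.

## I. Introduction

When agents pursue their own payoffs, the resulting equilibrium may serve the group poorly, and transfers among the agents are a classical remedy. For example, Jackson and Wilkie [2] studied side payments offered by the players themselves. Gao and Huang [3] used a flat tax to give each player an equal share of the total payoff, whereas Liu *et al.* [4] supported socially optimal profiles of finite games by mediated internal transfers.

However, a regulator may value something other than the total payoff, and may need an outcome that is Pareto efficient and harms no participant. Yan, Ye, Ishii, and Hayakawa [1] determined the highest welfare compatible with these demands under a balanced budget, for the concave games described in Section II. Their optimal target theorem [1, Theorem 1] says that, with at least three agents, the only restriction on the target is that the total payoff must not fall. With two agents, a partial derivative of the total payoff must also vanish.

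Their proof, the only one we know of, certifies Pareto efficiency for three or more agents through a weighted sum of all the payoffs. It selects suitably unequal weights, makes the sum concave by diagonal dominance, solves the first-order conditions by a rank argument, and obtains the quadratic coefficients from Farkas' lemma. This raises a natural question: can the transfers simply be written down?

We show that they can, and that none of these four steps is needed. A state is Pareto efficient as soon as one agent strictly prefers it to every other state, and one quadratic charge produces such an agent. Each remaining agent then needs only a linear charge on its own action.

The ingredients have precedents. Maximizing one agent's payoff at the target is the idea used in [1] for two agents, where the existence of suitable transfers is asserted without a formula. The necessity argument and the lump-sum redistribution below are condensed from [1]. Handing a payment to a party who cannot affect it is the budget-breaking idea of Holmström [5], also found in Varian's compensation mechanism [6]. Our two-agent formula applies equal sharing, as in [3], to the nonlinear part of the total payoff. The contribution is to combine these devices into a direct proof.

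Furthermore, we treat the convergence result [1, Theorem 2]. Its literal statement cannot be proved, since its adaptive law may have no global solution (Example 2). We show that the adaptation can be dropped, and we prove what remains valid when it is kept. For the reference dynamics, we use the distance estimate of Arrow, Hurwicz, and Uzawa [7], as developed in [8], [9]. This replaces the hybrid invariance principle invoked in [1], whose hypotheses can fail for such dynamics [8].

Section II sets out the model. Section III proves both results, and its first part, on the optimal target, is independent of the second. Section IV gives two examples that delimit the statements, and Section V concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\nabla_i$ for $\partial/\partial x_i$, and $\mathrm{diag}[v]$ for the diagonal matrix formed from $v$. Matrix inequalities refer to the semidefinite order. For $\lambda\ge0$, the symbol $[s]^+_\lambda$ means $s$ if $\lambda>0$ and $\max\{s,0\}$ if $\lambda=0$.

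## II. Incentivized Systems and Problem Formulation

### A. System Description

We follow the model of [1]. Agent $i\in\mathcal I=\{1,\dots,n\}$, where $n\ge2$, chooses $x_i\in\mathbb R$ and earns $f_i(x)$. The regulator has a welfare function $\mathcal W$ and a baseline state $x_{\rm bs}$. The total payoff and its surplus over the baseline are

$$U(x):=\sum_i f_i(x),\qquad h(x):=U(x)-U(x_{\rm bs}).$$

An incentive mechanism consists of continuously differentiable functions $y_i:\mathbb R^n\to\mathbb R$ with balanced budget, $\sum_i y_i\equiv0$. The effective payoffs $V_i:=f_i+y_i$ therefore satisfy

$$\sum_i V_i(x)=U(x),\qquad x\in\mathbb R^n. \tag{1}$$

**Definition 1.** A state $a$ is a *Nash equilibrium* if $a_i$ maximizes $V_i(\cdot,a_{-i})$ for every $i$. It is *Pareto efficient* if no state $x$ has $V_i(x)\ge V_i(a)$ for all $i$ with some inequality strict.

The following are Assumptions 1–3 and 5 of [1].

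**Assumption 1.** Each $f_i$ is of class $C^2$ and strictly concave in $x_i$.

**Assumption 2.** Each $\nabla f_i$ is Lipschitz on $\mathbb R^n$ with constant $L>0$.

**Assumption 3.** Both $\mathcal W$ and $U$ are strictly concave.

### B. Linear-Quadratic Incentives and Dynamic Agents

The *linear-quadratic* incentives of [1] have the form

$$y_i(x)=\tfrac12(x-r)^{\mathsf T}K_i(x-r)+u_i^{\mathsf T}(x-r)+\tau_i, \tag{2}$$

where $r$ is a reference state, $u_i=(u_i^1,\dots,u_i^n)$, and $K_i=\mathrm{diag}[k_i^1,\dots,k_i^n]$ with $k_i^i\le0$.

The regulator may vary $r$, $u_i$, and $\tau_i$ over time. The agents take these as given, which is the role of Assumption 4 in [1], and follow $\dot x_i=\beta_i\nabla_iV_i(x)$ with unknown sensitivities $\beta_i>0$. In vector form,

$$\dot x=\mathrm{diag}[\beta]\big(F(x)+u+K(x-r)\big), \tag{3}$$

where $F:=(\nabla_1f_1,\dots,\nabla_nf_n)$, $u:=(u_1^1,\dots,u_n^n)$, and $K:=\mathrm{diag}[k_1^1,\dots,k_n^n]$.

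### C. Problem Statement

**Definition 2.** A state $a$ is an *individually rational Pareto-efficient (IRPE) target* if some incentive mechanism makes it a Pareto-efficient Nash equilibrium with

$$V_i(a)\ge f_i(x_{\rm bs}),\qquad i\in\mathcal I. \tag{4}$$

An *optimal target* maximizes $\mathcal W$ among the IRPE targets.

*Problem.* i) Determine the optimal targets. ii) For $n\ge3$, update the incentives (2) so that the state of (3) approaches the optimal target.

## III. Achieving the Optimal Target With Explicit Transfers

### A. Characterization of Optimal Target States

We now state the main result. It describes all IRPE targets and thereby contains [1, Theorem 1].

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $n\ge3$, then $a$ is an IRPE target if and only if $h(a)\ge0$. The incentives can be taken of the form (2).*

*(b) If $n=2$, then $a$ is an IRPE target if and only if $h(a)\ge0$ and $\nabla_1U(a)\,\nabla_2U(a)=0$.*

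*Consequently, the optimal targets are exactly the maximizers of $\mathcal W$ under these constraints.*

**Proof.** Put $g:=\nabla U(a)$ and $d:=x-a$.

*Necessity.* Summing (4) and using (1) gives $h(a)\ge0$. If $n=2$, the Nash conditions $\nabla_iV_i(a)=0$ and (1) give

$$\nabla V_1(a)=(0,g_2),\qquad \nabla V_2(a)=(g_1,0). \tag{5}$$

The derivatives of $V_1$ and $V_2$ in the direction $g$ are thus $g_2^2$ and $g_1^2$. Pareto efficiency forbids both to be positive, so $g_1g_2=0$.

*Sufficiency.* It is enough to find balanced incentives such that

- (i) $a$ is the unique maximizer of $V_1$ on $\mathbb R^n$;
- (ii) $a_i$ maximizes $V_i(\cdot,a_{-i})$ for each $i\ne1$.

Indeed, $a$ is then a Nash equilibrium, and it is Pareto efficient because every other state hurts agent 1. Adding the constant $f_i(x_{\rm bs})+h(a)/n-V_i(a)$ to each $y_i$ preserves both properties and yields (4). These constants sum to zero by (1).

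Let $n\ge3$. For each $j\in\mathcal I$, choose a recipient $c(j)\notin\{1,j\}$. Let agent 1 pay $p_j$ to $c(j)$, and let agent $j$ pay $q_j$ to $c(j)$, where

$$p_j:=\nabla_jf_1(a)\,d_j+Ld_j^2,\qquad q_j:=\nabla_jf_j(a)\,d_j\ \ (j\ne1),\qquad q_1:=0 .$$

That is,

$$y_1=-\sum_j p_j,\qquad y_i=-q_i+\sum_{j:\,c(j)=i}(p_j+q_j),\quad i\ne1. \tag{6}$$

The budget is balanced because each payment has a recipient. By Assumption 2,

$$V_1(x)=f_1(x)-\nabla f_1(a)^{\mathsf T}d-L\|d\|^2\le V_1(a)-\tfrac L2\|d\|^2,$$

which is (i). For $i\ne1$, the receipts of agent $i$ involve only coordinates $j\ne i$, so

$$V_i(x_i,a_{-i})=f_i(x_i,a_{-i})-\nabla_if_i(a)\,d_i .$$

This is concave in $x_i$ and stationary at $a_i$, which is (ii). Moreover, (6) has the form (2) with $r=a$, $k_1^1=-2L$, and $k_i^i=0$ for $i\neq1$.

Let $n=2$, and label the agents so that $g_2=0$. By strict concavity, $D(x):=U(x)-U(a)-g^{\mathsf T}d$ is zero at $a$ and negative elsewhere. Take $y_i:=V_i-f_i$ with

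$$V_1:=\tfrac12D,\qquad V_2:=\tfrac12D+U(a)+g_1d_1 . \tag{7}$$

Then $V_1+V_2=U$, so the budget is balanced. The sign of $D$ gives (i), and it gives (ii) because $g_1d_1$ does not depend on $x_2$. $\square$

**Remark 1.** The proof shows why two agents are special: no recipient $c(2)\notin\{1,2\}$ is available. Example 1 shows that part (b) can require incentives outside the class (2).

### B. Updating Rules and Convergence

In this part $n\ge3$. As in [1], we take $\mathcal W$ to be continuously differentiable and suppose that its maximum on $\{h\ge0\}$ is attained. Under Assumption 3 the maximizer $\hat x$ is unique.

Besides the Karush–Kuhn–Tucker (KKT) theorem, we use two standard facts.

- *Existence* [10], [11, Theorem 3.1]. Let $C\subset\mathbb R^m$ be closed and convex, and let $T:C\to\mathbb R^m$ be continuous and monotone. From each point of $C$ starts a locally absolutely continuous curve $z:[0,\infty)\to C$ whose velocity is, almost everywhere, the projection of $-T(z)$ onto the tangent cone of $C$ at $z$.
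- *Barbalat's lemma* [12, Lemma 8.2]. If $\varphi$ is uniformly continuous on $[0,\infty)$ and $\int_0^t\varphi$ has a finite limit, then $\varphi(t)\to0$.

#### 1) Reference Signal

The reference of [1] follows the primal-dual dynamics

$$\dot r=\nabla\mathcal W(r)+\lambda\nabla h(r),\qquad \dot\lambda=[-h(r)]^+_\lambda,\qquad \lambda(0)\ge0. \tag{8}$$

The next lemma is known when $h$ is positive somewhere [8]. We include a proof, which also covers the remaining case.

**Lemma 1.** *In this setting, under Assumptions 1 and 3, the system (8) has a unique solution on $[0,\infty)$ from each initial condition. It satisfies $r(t)\to\hat x$ and $\dot r(t)\to0$.*

**Proof.** For $z=(r,\lambda)\in\mathbb R^n\times[0,\infty)$, let $T(z):=(-\nabla\mathcal W(r)-\lambda\nabla h(r),\,h(r))$. Let

$$\phi(r,r'):=(r-r')^{\mathsf T}\big(\nabla\mathcal W(r')-\nabla\mathcal W(r)\big),$$

which is positive for $r\ne r'$. Then

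$$\begin{aligned}(z-z')^{\mathsf T}\big(T(z)-T(z')\big)=\phi(r,r')&+\lambda\big[h(r)+\nabla h(r)^{\mathsf T}(r'-r)-h(r')\big]\\&+\lambda'\big[h(r')+\nabla h(r')^{\mathsf T}(r-r')-h(r)\big].\end{aligned}$$

Both brackets are nonnegative by concavity. Hence $T$ is monotone and solutions exist. The projection in (8) only raises the velocity of a multiplier that equals zero, so any two solutions satisfy, almost everywhere,

$$\tfrac{d}{dt}\tfrac12\|z-z'\|^2\le-\phi(r,r')\le0. \tag{9}$$

This gives uniqueness. Taking $z'=z(\cdot+s)$ shows that $\|z(t+s)-z(t)\|$ is nonincreasing in $t$. Since the velocity is bounded near $t=0$, the curve $z$ is Lipschitz on $[0,\infty)$.

Suppose that $h$ is positive somewhere, which is Slater's condition. The KKT theorem gives $\lambda^*\ge0$ with $\nabla\mathcal W(\hat x)+\lambda^*\nabla h(\hat x)=0$ and $\lambda^*h(\hat x)=0$. Thus $z'=(\hat x,\lambda^*)$ is a constant solution. By (9), $z$ is bounded and $\phi(r,\hat x)$ is integrable.

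Every continuous function of the bounded Lipschitz curve $z$ is uniformly continuous in time. Barbalat's lemma therefore gives $\phi(r,\hat x)\to0$, so $r\to\hat x$. Applied to the components of $\dot r$, it then gives $\dot r\to0$.

The case where $h\le0$ everywhere is treated in the Appendix. $\square$

#### 2) Control Input

For a matrix gain $\Gamma(t)$, set

$$u=\Gamma(t)\,\dot r-F(r). \tag{10}$$

The simplest choice is $\Gamma=0$. The choice in [1] is the adaptive gain

$$\Gamma=\mathrm{diag}[b]^{-1},\qquad b_i=\exp(\epsilon_i),\qquad \dot\epsilon_i=b_i^{-2}\,\dot r_i\,e_i,\qquad e:=x-r. \tag{11}$$

#### 3) Pareto Efficiency and Redistribution

Fix positive weights $w_i$ summing to one, with no value occurring more than $n-2$ times. For each $j$, the entries $u_i^j$ with $i\ne j$ are chosen to solve

$$\sum_i u_i^j=0,\qquad \sum_i w_i\big(u_i^j+\nabla_jf_i(r)\big)=0. \tag{12}$$

This system has rank two, because the weights $w_i$ with $i\ne j$ are not all equal. As in [1], we take its least-norm solution plus any fixed vector in the kernel. The result depends continuously on $(r,u)$. The gradient term has the opposite sign in [1, (34)] and in the rule derived from it; (12) uses the sign that the first-order condition requires.

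Finally, fix shares $\eta_i\ge0$ summing to one, and set

$$\tau_i=f_i(x_{\rm bs})+\eta_ih(r)-f_i(r). \tag{13}$$

The *steady-state incentives* are those given by (12) and (13) at $r=\hat x$ and $u=-F(\hat x)$. We denote their effective payoffs by $V_i^\infty$.

#### 4) Stability Analysis

The next result is a corrected form of [1, Theorem 2], with the same matrix conditions.

**Theorem 2.** *Let $n\ge3$ and let Assumptions 1 and 3 hold, with $\mathcal W$, $\hat x$, and $w$ as above. Suppose that $\sum_iK_i=0$ and that, for some positive vector $\hat\beta$, some $\zeta>0$, and all $x$,*

$$\sum_iw_i\big(\nabla^2f_i(x)+K_i\big)\le0,\qquad \Pi(x)+\Pi(x)^{\mathsf T}\le-\zeta I, \tag{14}$$

*where $\Pi$ is the Jacobian of $G(x):=\mathrm{diag}[\hat\beta](F(x)+Kx)$. Apply the rules (8), (10), (12), and (13).*

*Then the budget is balanced and $r(t)$ is Pareto efficient for as long as the solution exists. Under the steady-state incentives, $\hat x$ is a Pareto-efficient Nash equilibrium with $V_i^\infty(\hat x)\ge f_i(x_{\rm bs})$. Moreover, the following hold for all positive sensitivities and all initial conditions.*

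*(a) If $\Gamma$ is bounded and continuous on $[0,\infty)$, then the solution exists for all time and $x(t)\to\hat x$. The coefficients in (2) tend to their steady-state values, and $V_i(x(t))\to V_i^\infty(\hat x)$.*

*(b) Under the adaptive gain (11), every maximal solution on which $\epsilon$ is bounded below has all the properties in (a). Every solution that exists for all time satisfies $x(t)\to\hat x$ and $f_i(x(t))+\tau_i(t)\to V_i^\infty(\hat x)$.*

**Proof.** The $K_i$, the $u_i$, and the $\tau_i$ each sum to zero, so the budget is balanced. The function $\sum_iw_iV_i$ is concave by (14) and stationary at $r$ by (12). Hence $r$ maximizes it, which rules out a Pareto improvement. The same argument applies at steady state. There each $V_i^\infty$ is concave in $x_i$, with

$$\nabla_iV_i^\infty(\hat x)=0,\qquad V_i^\infty(\hat x)=f_i(x_{\rm bs})+\eta_ih(\hat x).$$

This gives the Nash property and individual rationality.

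Integrating the second condition of (14) along a segment yields

$$2(x-x')^{\mathsf T}\big(G(x)-G(x')\big)\le-\zeta\|x-x'\|^2. \tag{15}$$

Let $P:=\mathrm{diag}[\hat\beta_1/\beta_1,\dots,\hat\beta_n/\beta_n]$.

(a) Equations (3) and (10) give $P\dot x=G(x)-G(\hat x)+\rho(t)$, where

$$\rho:=G(\hat x)-G(r)+\mathrm{diag}[\hat\beta]\,\Gamma\dot r\to0$$

by Lemma 1. For $d:=x-\hat x$, inequality (15) implies

$$\tfrac{d}{dt}\big(d^{\mathsf T}Pd\big)\le-\zeta\|d\|^2+2\|d\|\|\rho\|\le-\tfrac\zeta2\|d\|^2+\tfrac2\zeta\|\rho\|^2 .$$

By Gronwall's inequality, $d$ is bounded, so the solution is global, and $d\to0$. Also $u\to-F(\hat x)$ by (10). The remaining limits follow by continuity.

(b) We use the error energy of [1], namely $E:=e^{\mathsf T}Pe+(b-\beta)^{\mathsf T}P(b-\beta)$. The error equations are

$$P\dot e=G(x)-G(r)+P\,\mathrm{diag}[\beta-b]\,\Gamma\dot r,\qquad \dot b_i=\dot r_ie_i/b_i .$$

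The terms containing $\dot r$ cancel in $\dot E$, so (15) gives $\dot E\le-\zeta\|e\|^2$. Thus $e$ and $b$ are bounded. If $\epsilon$ is bounded below, the solution is therefore global with bounded $\Gamma$, and (a) applies.

On any global solution, $\frac{d}{dt}b_i^2=2\dot r_ie_i$ is bounded, so $b$ is uniformly continuous. So is $E$, which is continuous and has a limit. Hence $e^{\mathsf T}Pe$ is uniformly continuous, and it is integrable because $\dot E\le-\zeta\|e\|^2$. Barbalat's lemma gives $e\to0$. The two stated limits now follow from Lemma 1 and (13). $\square$

**Remark 2.** Under Assumption 2, matrices satisfying (14) can also be found without Farkas' lemma. For each $j$, choose $p,q\ne j$ with $w_p>w_q$, and set

$$k_j^j=-nL,\qquad k_p^j=-N,\qquad k_q^j=nL+N,$$

with all other $k_i^j$ equal to zero. The Jacobian of $F$ has norm at most $\sqrt n\,L$, so the second condition holds with $\hat\beta=(1,\dots,1)$. The first holds for large $N$, since then

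$$\sum_iw_ik_i^j=nL(w_q-w_j)-N(w_p-w_q)\le-L .$$

## IV. Examples on the Scope of the Results

### 1) Two Agents May Need Nonquadratic Incentives

**Example 1.** Let

$$f_1=-(x_1-1)^2+\sqrt{1+x_2^2},\qquad f_2=-2x_1-\sqrt{1+x_2^2}-\tfrac14x_2^2,$$

so that $U=-1-x_1^2-x_2^2/4$. Take as baseline the unregulated Nash equilibrium $a=(1,0)$, and let $\mathcal W=-\|x-a\|^2$. Assumptions 1–3 hold and $\nabla U(a)=(-2,0)$. By Theorem 1(b), $a$ is the optimal target.

Suppose that polynomials $y_2=-y_1$ of degree at most two make $a$ a Nash equilibrium, and let $k$ be the coefficient of $x_2^2$ in $y_2$. Since $V_2(1,\cdot)$ is bounded above, $k\le1/4$. Hence $\partial^2V_1(a)/\partial x_2^2=1-2k>0$.

By (5), $\nabla V_1(a)=0$ and $\nabla V_2(a)=(-2,0)$. For small $\delta>0$, a short step in the direction $(-\delta,1)$ increases $V_1$ to second order and $V_2$ to first order. So $a$ is not Pareto efficient. The linear-quadratic conclusion of Theorem 1(a) therefore does not extend to two agents.

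### 2) The Adaptive Gain May Blow Up

**Example 2.** Let $n=3$, $f_i=-x_i^2/2$, $\mathcal W=U$, $K_i=0$, $\beta_i=\hat\beta_i=1$, and $w=(1,2,3)/6$. All hypotheses of [1, Theorem 2] hold with $\zeta=1$, for any baseline. Use the gain (11) with any $\lambda(0)>0$ and

$$r(0)=(-1,0,0),\qquad x(0)=(-5,0,0),\qquad \epsilon(0)=0.$$

Suppose that the solution exists on $[0,1]$. From $\dot r_1=-(1+\lambda)r_1$ we get $\dot r_1>0$ and

$$r_1(1)-r_1(0)\ge1-\exp(-1)>\tfrac12.$$

The first error coordinates obey

$$\dot e_1=-e_1+(1/b_1-1)\dot r_1,\qquad \dot b_1=\dot r_1e_1/b_1 .$$

Thus $E_1:=e_1^2+(b_1-1)^2$ satisfies $\dot E_1=-2e_1^2\ge-2E_1$, and so $E_1\ge16\exp(-2)>2$ on $[0,1]$.

As long as $e_1$ stays negative, $b_1$ decreases within $(0,1]$, which forces $e_1^2>1$. Since $e_1(0)=-4$, continuity gives $e_1<-1$ on all of $[0,1]$. Consequently,

$$b_1(1)^2=1+2\int_0^1\dot r_1e_1\,dt<1-2\big(r_1(1)-r_1(0)\big)<0,$$

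which is impossible. The solution ceases to exist by time $1$, so the claim of convergence from every initial state in [1, Theorem 2] fails. By Theorem 2(a), the same system converges when $\Gamma=0$.

## V. Conclusion

We proved the optimal target theorem of [1], under its original assumptions, from the explicit transfers (6) and (7). One agent's strict preference certifies Pareto efficiency, and for $n\ge3$ a third agent balances each payment. For the dynamic problem with $n\ge3$, we showed that the adaptive gain of [1] can fail in finite time. Under the matrix conditions (14), any bounded continuous gain gives global convergence without knowledge of the agents' sensitivities.

## Appendix: Proof of Lemma 1 Without Slater's Condition

Suppose that $h\le0$ everywhere. By strict concavity, $\hat x=x_{\rm bs}$ is the only zero of $h$. Moreover, $\dot\lambda=-h(r)\ge0$, so $z$ is continuously differentiable. Let $M>0$ be a Lipschitz constant of $z$, and put $d:=r-\hat x$.

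Fix $\delta>0$. Compactness of the sphere of radius $\delta$ and concavity give $c>0$ such that $-h(r)\ge c\|d\|$ whenever $\|d\|\ge\delta$. Concavity of $\mathcal W$ and $h$ also gives

$$-M\|d\|\le d^{\mathsf T}\dot r\le\|\nabla\mathcal W(\hat x)\|\,\|d\|+\lambda h(r).$$

Hence $\lambda\le(M+\|\nabla\mathcal W(\hat x)\|)/c$ whenever $\|d\|\ge\delta$.

If $\|d(t_k)\|\ge2\delta$ along a sequence $t_k\to\infty$, the nondecreasing function $\lambda$ is therefore bounded. But $\dot\lambda\ge c\delta$ on each interval $[t_k,t_k+\delta/M]$, a contradiction. Thus $r\to\hat x$, and so $\dot\lambda\to0$.

Since $\|z(t+s)-z(t)\|$ is nonincreasing in $t$, so is $\|\dot z(t)\|$. It follows that $\|\dot r\|^2$ has a limit $\ell\ge0$. The function $\mathcal W(r)+\lambda h(r)$ is bounded above, and its time derivative $\|\dot r\|^2-\dot\lambda^2$ tends to $\ell$. Hence $\ell=0$. $\square$
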